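# The price of omitting consensus: nearly tight bounds on the best rate of the Matei–Baras algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the non-consensus based algorithm of Matei and Baras can be made by choosing its communication graph, constant weights and constant step-size. The $N$ agents hold convex quadratic costs with Hessians between $mI$ and $MI$, and the average Hessian is at least $\mu I$. Put $\kappa_l=M/m$ and $\kappa_g=M/\mu$, and assume $5\le\kappa_g\le\kappa_l\le\infty$. We show that there is a single problem on which every choice of parameters gives a convergence time of order at least $\min\{\kappa_l,\ N^2(1+\kappa_g^2/\log^4N)\}$. We also construct positive weights on the complete graph whose convergence time is of order at most $\min\{\kappa_l,\ N^2\kappa_g^2\}$ on all such problems. For bounded $\kappa_g$ the optimal worst-case time is therefore $\Theta(\min\{\kappa_l,N^2\})$.

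## I. INTRODUCTION

In many network applications a group of agents must minimize a sum of functions, each known to one agent. The sum is often much better conditioned than its terms. In estimation, for instance, each sensor may observe only part of a parameter that the whole network determines well. One would like the speed of a distributed algorithm to depend on the condition number $\kappa_g$ given by the curvature of the average, and not on the condition number $\kappa_l$ given by the worst local curvature.

Matei and Baras [1] proposed an algorithm with no consensus step. It is the Arrow–Hurwicz iteration for a Lagrangian without a penalty term, so the neighbors affect an agent's estimate only through multipliers. They established local linear convergence when every local Hessian is positive definite. Their rate estimates involve the smallest local curvature, and they observed that better connectivity may stop helping beyond some point. This leaves open how much can be gained by choosing the network and its weights, which need not be symmetric.

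Two later papers are closest to this question. Towfic and Sayed [2] gave examples in which the Arrow–Hurwicz iteration is unstable when the local Hessians are singular. Alghunaim and Sayed [3] bounded the rate of Lagrangian methods in terms of the local curvature, and that of augmented Lagrangian methods in terms of the aggregate curvature. These examples and upper bounds do not say whether other weights could remove the dependence on $\kappa_l$.

Lower bounds for general first-order methods appear in [4] and, in terms of global parameters, in [5], [6]. They rely on the time information needs to cross the network. No bound for general methods can exceed order $\sqrt{\kappa_g}$ on the complete graph, where the agents can run a centralized accelerated method.

In this paper we determine the best worst-case convergence time of the algorithm on convex quadratic problems with $\kappa_g\ge5$. Up to a factor of order $\log^4N$, it equals

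$$\min\{\kappa_l,\ N^2\kappa_g^2\}.$$

No logarithmic factor is lost when $\kappa_g$ is bounded. Thus suitable weights do remove the local condition number. They can do so only at a cost quadratic in the number of agents and in the global condition number, even if every agent communicates with every other. To our knowledge, neither the lower bound nor the $N^2\kappa_g^2$ upper bound was known.

The lower bound treats the algorithm as a system of $N$ oscillators damped by the local Hessians. We show that two nearby frequencies allow a *complex* Hessian under which some oscillation is undamped. The maximum principle then transfers this to slow convergence for real Hessians. Subharmonic functions are an established tool for performance limits in control [7]; here the complex variable parametrizes the Hessians.

Section II states the problem and the main theorem, and Section III reformulates the rate. Section IV contains auxiliary results, from which Section V derives the lower bound. Section VI constructs the weights for the upper bound.

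*Notation and definitions:* A prime denotes the transpose, a star on a complex vector or matrix the conjugate transpose, and $\iota$ the imaginary unit. The vector of ones is $\mathbb 1$, and $u(i)$ is entry $i$ of a vector $u$. For $X\in\mathbb R^{N\times n}$, the vectors $X_i$ and $X^j$ are row $i$ and column $j$, and $\|X\|$ is the Frobenius norm. We write $\log$ for the logarithm in base two. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. PROBLEM DESCRIPTION

### A. Communication model

In [1] the network is described by a weighted Laplacian $L$ of a connected graph. For the lower bound we allow more. A real matrix $L$ with $N$ columns is *admissible* if its nullspace is spanned by $\mathbb 1$. This includes non-symmetric Laplacians, signed weights and incidence matrices. We write

$$K=L'L=\sum_{k=1}^N\omega_k^2u_ku_k',\qquad 0=\omega_1<\omega_2\le\dots\le\omega_N,$$

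with orthonormal $u_k$. We call the $\omega_k$ the *frequencies* and the $u_k$ the *modes*.

### B. Optimization model

The agents minimize $\sum_if_i(x)$ over $x\in\mathbb R^n$.

*Assumption 2.1:* Each $f_i$ is quadratic with Hessian $H_i$, and

$$mI\preceq H_i\preceq MI,\qquad \frac1N\sum_{i=1}^NH_i\succeq\mu I,$$

where $N\ge2$, $\mu>0$ and $0\le m\le\mu\le M/5$.

Let $\mathcal H$ be the set of all such $H=\mathrm{diag}(H_1,\dots,H_N)$, in all dimensions $n$. We set $\kappa_l=M/m$ and $\kappa_g=M/\mu$. Both use the same local smoothness bound $M$, so no factor of $N$ is hidden in $\kappa_g$.

### C. The algorithm and the main result

With $\mathbf L=L\otimes I$ and $F(\mathbf x)=\sum_if_i(x_i)$, the algorithm of [1] is

$$\mathbf x_{t+1}=\mathbf x_t-\alpha\,[\nabla F(\mathbf x_t)+\mathbf L'\boldsymbol\lambda_t],\qquad \boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\alpha\mathbf L\mathbf x_t. \tag{1}$$

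Separate step-sizes for the multipliers amount to rescaling the rows of $L$, so they are covered as well.

We measure the dual error from the unique Lagrange multiplier in $\boldsymbol\lambda_0+\mathrm{Range}(\mathbf L)$. Each step then multiplies the error by $I+\alpha\Phi(H)$, where

$$\Phi(H)=\begin{pmatrix}-H&-\mathbf L'\\ \mathbf L&0\end{pmatrix}\quad\text{acts on }\ \mathbb R^{nN}\times\mathrm{Range}(\mathbf L).$$

Let $\rho(L,\alpha,H)$ be the spectral radius of $I+\alpha\Phi(H)$ on this space. It depends on $L$ only through $K$, so we may take $L$ square. It is continuous in $(L,\alpha,H)$, because the restriction only removes $n$ eigenvalues equal to one. The *convergence time* is

$$T(L,\alpha,H)=\frac1{1-\rho(L,\alpha,H)^2},$$

with $T=\infty$ if $\rho\ge1$. Asymptotically, a generic error needs between $2T-2$ and $2T$ iterations to shrink by a factor $e$.

**Theorem 2.1:** Let Assumption 2.1 hold.

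(a) There exists $H\in\mathcal H$ such that, for every admissible $L$ and every $\alpha>0$,

$$T(L,\alpha,H)\ge c\,\min\Big\{\kappa_l,\ N^2\Big(1+\frac{\kappa_g^2}{\log^4N}\Big)\Big\}. \tag{2}$$

(b) There exist a Laplacian $L$ of the complete graph with positive symmetric weights and a step-size $\alpha$, depending only on $N,m,\mu,M$, such that for every $H\in\mathcal H$,

$$T(L,\alpha,H)\le C\min\{\kappa_l,\ N^2\kappa_g^2\}.$$

If $N$ is a power of two, $T\le576N^2\kappa_g^2$ is also achieved on the hypercube.

*Remark 2.1:* In (a) the problem is fixed first, so the parameters may be tuned with full knowledge of it. Its dimension is finite, but we do not bound it. For twice continuously differentiable costs whose Hessians at a minimizer lie in $\mathcal H$, the matrix $I+\alpha\Phi(H)$ is the linearization of (1). Part (b) then bounds the asymptotic rate near the primal-dual solution.

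Replacing $(H,L,\alpha)$ by $(H/M,L/M,\alpha M)$, we assume from now on that $M=1$.

## III. AN EQUIVALENT FORM OF THE RATE

Fix $L$ and $\alpha$. Let $\hat\rho$ be the maximum of $\rho(L,\alpha,H)$ over the compact family of $H\in\mathcal H$ with $n\le N+1$. The problems $H=I$ and $H=\mu I$ give the eigenvalues $1-\alpha$ and $1-\alpha\mu$. Hence $\hat\rho>0$, and $\hat\rho<1$ implies $\alpha<2$.

We will bound $\gamma^2=1-\hat\rho^2$ from above. For this purpose the following assumption loses no generality.

*Assumption 3.1:* (a) $\hat\rho<1$, $\gamma>0$ and $\gamma^2\ge24m$. (b) Every square submatrix of $[u_2\ \cdots\ u_N]$ is nonsingular.

If (a) fails, some $H$ already has $T\ge\kappa_l/24$.

For (b), replace $L$ by $LO'$, where $O$ is a rotation fixing $\mathbb 1$. The modes become $Ou_k$, and each minor is an analytic function on the connected group $SO(N-1)$. No minor vanishes identically. Indeed, for a minor with row set $S$, its columns can be rotated onto an orthonormal basis of the projection of $\mathbb R^S$ on $\mathbb 1^\perp$, and the minor is then nonzero. So (b) holds for $O$ arbitrarily close to $I$, and a bound on $\hat\rho$ passes to the limit.

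Assumption 3.1 is in force through Proposition 5.2. Define

$$p=\frac\gamma\alpha,\qquad w(\omega)=\frac p{p^2+\omega^2}.$$

The function $w$ is decreasing on $[0,\infty)$ and $\int_0^\infty w=\pi/2$, whatever the step-size.

**Proposition 3.1:** For $H\in\mathcal H$ with $n\le N+1$, every eigenvalue $s$ of $\Phi(H)$ satisfies

$$\Big|\frac{s+p}{s-p}\Big|^2\le\frac{1-\gamma}{1+\gamma}\le e^{-2\gamma}. \tag{3}$$

In addition, $\gamma\le w(\omega_k)$ for all $k\ge2$.

*Proof:* Inequality (3) follows from the identity

$$(1+\gamma)|s+p|^2-(1-\gamma)|s-p|^2=\frac{2\gamma}{\alpha^2}\big(|1+\alpha s|^2-\hat\rho^2\big).$$

For $H=I$, both roots of $s^2+s+\omega_k^2$ are eigenvalues. The product of $(s+p)/(s-p)$ over these roots is $(1-w(\omega_k))/(1+w(\omega_k))$. By (3) it is at most $(1-\gamma)/(1+\gamma)$, which gives the second claim. ∎

## IV. AUXILIARY RESULTS

For $X\in\mathbb R^{N\times n}$ with nonzero rows, let $P_i=I-X_iX_i'/\|X_i\|^2$. Define the *spread* of $X$ as

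$$\mathrm{sp}(X)=\lambda_{\min}\Big(\frac1N\sum_iP_i\Big).$$

It measures how far the rows are from lying on one line. Our main tool says that an approximate eigenvector of $K$ with enough spread forces slow convergence.

**Proposition 4.1:** Let $\omega>0$, let $X\in\mathbb R^{N\times n}$ have nonzero rows, with $n\le N+1$, and put $R=(K-\omega^2I)X/\omega$. Let $\eta_i\in[0,\frac15-m]$ satisfy

$$\tfrac12\,\mathrm{sp}(X)+\frac1N\sum_i\eta_i>\mu. \tag{4}$$

Then $\gamma\|X\|^2\le12\,w(\omega)\,\mathcal E$, where

$$\mathcal E=\sum_i\eta_i\|X_i\|^2+\sum_j\big(\|X^j\|\,\|R^j\|+4\|R^j\|^2\big).$$

*Proof:* Since (4) is strict, by continuity we may assume that no entry of $X$ is zero. Let $\mathbf x\in\mathbb R^{nN}$ stack the rows of $X$. For each entry $e=(i,j)$ put $b_e=R_e/X_e$.

*Step 1: a complex family of Hessians.* Set $\psi_e=0$ if $b_e=0$, and otherwise

$$\psi_e(\zeta)=\Big[2(\zeta+\zeta^{-1})+\frac{\zeta^{-\operatorname{sgn}b_e}}{|b_e|}\Big]^{-1}.$$

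This function is holomorphic for $\operatorname{Re}\zeta>0$, where its real part is nonnegative, and also near $\zeta=\iota$. It takes values in $[0,\frac14]$ for real $\zeta>0$. Moreover,

$$\psi_e(\iota)=\iota b_e,\qquad \frac{d\psi_e}{d\zeta}(\iota)=|b_e|+4b_e^2.$$

Define

$$H(\zeta)=\mathrm{diag}_i\Big(\tfrac12P_i+\frac{\zeta+\zeta^{-1}}2(m+\eta_i)I\Big)+\mathrm{diag}_e\big(\psi_e(\zeta)\big).$$

For $\zeta\in[\frac12,2]$ the blocks are real and symmetric, with eigenvalues between $m$ and $\frac12+\frac54\cdot\frac15+\frac14=1$. Their average is at least $\mu I$ by (4). Thus $H(\zeta)\in\mathcal H$ on this segment.

For $\operatorname{Re}\zeta>0$ the Hermitian part of $H(\zeta)$ is positive semidefinite. Therefore $\Phi_\zeta=\Phi(H(\zeta))$ has its spectrum in the closed left half-plane.

*Step 2: the maximum principle.* Let $\varphi(\zeta)$ be the natural logarithm of the spectral radius of $(\Phi_\zeta+pI)(\Phi_\zeta-pI)^{-1}$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [8, Sec. 6.4]. So $\varphi$ is subharmonic and nonpositive for $\operatorname{Re}\zeta>0$. By (3), $\varphi\le-\gamma$ on $[\frac12,2]$.

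In the open first quadrant consider the bounded harmonic function

$$h(\zeta)=\frac1\pi\Big[\arg(\zeta^2-4)-\arg\big(\zeta^2-\tfrac14\big)\Big].$$

Apart from finitely many points, its boundary values are one on $[\frac12,2]$ and zero elsewhere. The maximum principle for subharmonic functions bounded above allows finitely many exceptional boundary points, so $\varphi\le-\gamma h$ in the quadrant. Expanding $h$ at $\iota$ gives

$$\varphi(\iota+\varepsilon)\le-\frac{6\gamma}{5\pi}\,\varepsilon+o(\varepsilon)\qquad(\varepsilon\downarrow0). \tag{5}$$

*Step 3: an undamped oscillation.* Since $P_iX_i=0$, the vector $H(\iota)\mathbf x$ stacks the rows of $\iota R$. Hence $\xi=(\mathbf x,\mathbf L\mathbf x/(\iota\omega))$ satisfies $\Phi_\iota\xi=\iota\omega\xi$.

We have $\Phi_\iota+\Phi_\iota^*\preceq0$. Every eigenvector of $\Phi_\iota$ for $\iota\omega$ annihilates this quadratic form, and so is an eigenvector of $\Phi_\iota^*$ for $-\iota\omega$. Thus $\iota\omega$ is semisimple and its spectral projection is orthogonal.

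The derivative of $\Phi_\zeta$ at $\iota$ is $-\mathrm{diag}(G,0)$, where $G$ is diagonal with entries $m+\eta_i+|b_e|+4b_e^2$. The Cauchy–Schwarz inequality gives $\mathbf x'G\mathbf x\le m\|X\|^2+\mathcal E$.

By first-order perturbation theory for a semisimple eigenvalue [9, Ch. II, Thm. 2.3], $\Phi_{\iota+\varepsilon}$ has an eigenvalue $\iota\omega-\nu\varepsilon+o(\varepsilon)$ for each eigenvalue $\nu$ of the compression of $\mathrm{diag}(G,0)$ to the eigenspace. The smallest such $\nu$ is at most the Rayleigh quotient of $\xi$, so $\nu\le m+\mathcal E/\|X\|^2$. This eigenvalue gives

$$\varphi(\iota+\varepsilon)\ge-2w(\omega)\nu\varepsilon+o(\varepsilon).$$

Comparing with (5), we get $\gamma\le6w(\omega)(m+\mathcal E/\|X\|^2)$. Finally, $w(\omega)\le\alpha/\gamma\le2/\gamma$, so $6w(\omega)m\le12m/\gamma\le\gamma/2$. The result follows. ∎

We need two consequences. The first applies to a mode that is small at most agents.

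**Proposition 4.2:** Let $\mu\le2^{-13}$ and $k>3N/4$. If $u_k(i)^2\le\tau^2$ on a set $S$ of at least $7N/8$ agents, then

$$\gamma\le C\mu N\tau^2\,w(\omega_k)\min\{1,\omega_k\}.$$

*Proof:* Apply Proposition 4.1 with $\omega=\omega_k$, $X=u_k$, and $\eta_i=2\mu$ on $S$, $\eta_i=0$ elsewhere. This gives $\gamma\le24\mu N\tau^2w(\omega_k)$, which settles the case $\omega_k\ge1$.

For $\omega_k<1$, take $\eta_i=0$ and $X=[u_k,\ \varepsilon u_1,\dots,\varepsilon u_k]$, with $\varepsilon^2=64\mu\tau^2$. Then $\|X_i\|^2\le2\tau^2$ on $S$. Let $Z$ and $\Pi$ be the principal submatrices on $S$ of $XX'$ and of the projection $\sum_{l\le k}u_lu_l'$, so that $Z\succeq\varepsilon^2\Pi$.

The sum of all eigenvalues but the largest is monotone in the semidefinite order. Hence, for any unit vector $a$,

$$\sum_{i\in S}\big(\|X_i\|^2-(a'X_i)^2\big)\ge\operatorname{tr}Z-\lambda_{\max}(Z)\ge\varepsilon^2\big(|S|-(N-k)-1\big)\ge\frac{\varepsilon^2N}8 .$$

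It follows that $\mathrm{sp}(X)\ge\varepsilon^2/(16\tau^2)=4\mu$. The first column of $R$ is zero and the others have norm at most $\varepsilon\omega_k$. Therefore $\mathcal E\le5N\varepsilon^2\omega_k$, and Proposition 4.1 with $\|X\|\ge1$ completes the proof. ∎

Call a vector in $\mathbb R^N$ *$\theta$-balanced* if at least $\theta N$ of its entries are nonnegative and at least $\theta N$ are nonpositive. The second consequence limits how much a vector of nearby frequency can vary relative to a mode.

**Proposition 4.3:** Let $\mu\le2^{-13}$, $k\ge2$ and $0\le\delta\le1$. Suppose that $\|(K-\omega_k^2I)z\|\le3\omega_k\delta\|z\|$ and that the vector of ratios $\Delta_i=z(i)/u_k(i)$ is $\frac18$-balanced. Then

$$\frac1N\sum_i\min\{\Delta_i^2,1\}\le512\mu+\frac{C\mu\,w(\omega_k)\,\delta\|z\|^2}{\gamma}.$$

*Proof:* Put $g(t)=\frac1N\sum_i\min\{t^2\Delta_i^2,1\}$. We may assume $g(1)>512\mu$. Choose $t\in(0,1)$ with $g(t)=512\mu\le\frac1{16}$. Then $t^2g(1)\le512\mu$.

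The rows of $X=[u_k,\ tz]$ lie on lines with angles $\theta_i=\arctan(t\Delta_i)$. At most $N/16$ of these angles exceed $\pi/4$ in modulus. So each of $[0,\pi/4]$ and $[-\pi/4,0]$ contains at least $N/16$ of them. If $\theta_j$ lies in the interval on the side opposite to $\theta_i$, then

$$\sin^2(\theta_i-\theta_j)\ge\min\{\sin^2\theta_i,\tfrac12\}\ge\tfrac12\min\{t^2\Delta_i^2,1\}.$$

We also have $\mathrm{sp}(X)=\min_\theta\frac1N\sum_i\sin^2(\theta_i-\theta)$, and $\sin^2(\theta_i-\theta_j)\le2\sin^2(\theta_i-\theta)+2\sin^2(\theta_j-\theta)$ for every $\theta$. Therefore

$$4\,\mathrm{sp}(X)\ge\frac1{N^2}\sum_{i,j}\sin^2(\theta_i-\theta_j)\ge\frac{g(t)}{32}=16\mu .$$

Proposition 4.1 now applies with $\omega=\omega_k$, $\eta_i=0$ and $\mathcal E\le39\,\delta t^2\|z\|^2$. It gives $\gamma\le468\,w(\omega_k)\delta t^2\|z\|^2$. Substituting $t^2\le512\mu/g(1)$ proves the claim. ∎

## V. THE LOWER BOUND

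We begin with the factor $N^2$, which comes from two neighboring frequencies.

**Proposition 5.1:** $\gamma\le C/N$.

*Proof:* Since $\gamma\le1$, we may assume $N\ge3$. The function $w$ is decreasing and has integral $\pi/2$. So for some $2\le k<N$, the gap $g=\omega_{k+1}-\omega_k$ satisfies

$$g\,w(\omega_{k+1})\le\frac\pi{2(N-2)}.$$

If $g\ge1$, the claim follows from $\gamma\le w(\omega_{k+1})$.

Let $g<1$. Forster's theorem [10, Thm. 4.1], in the plane, states that pairwise independent vectors $a_1,\dots,a_N$ admit an invertible $B$ with $\frac1N\sum_i(Ba_i)(Ba_i)'/\|Ba_i\|^2=\frac12I$. By Assumption 3.1(b), it applies to the rows of $[u_k\ u_{k+1}]$.

We obtain $X=[u_k\ u_{k+1}]B'$ with $\mathrm{sp}(X)=\frac12$, so (4) holds with $\eta_i=0$. For $\omega=\omega_{k+1}$ we have $\|R^j\|\le2g\|X^j\|$, and hence $\mathcal E\le18g\|X\|^2$. Proposition 4.1 gives

$$\gamma\le216\,g\,w(\omega_{k+1})\le C/N. \tag{6}$$

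∎

To gain a further factor $\mu$ we must combine many modes, because neighboring modes may be nearly proportional at most agents. We merge modes along a binary tree. Either proportionality fails at some level and Proposition 4.3 applies, or it persists and forces a mode to be small at most agents.

**Proposition 5.2:** $\gamma\le C\mu\log^2N/N$.

*Proof:* By Proposition 5.1 we may assume $\mu\le2^{-16}/\log^2N$.

*Step 1: a window with many frequencies.* Partition $(0,\infty)$ into the intervals $[a,a+\ell)$, where $a\in\{\dots,\frac14,\frac12,1,2,3,\dots\}$ and $\ell=\min\{a,1\}$. On each interval $w\ge w(a)/4$, so the sum of $\ell w(a)$ over all intervals is at most $2\pi$.

There are $\lceil N/4\rceil$ indices $k>3N/4$. Hence one interval contains the frequencies of at least $N\ell w(a)/(8\pi)$ of them. Among these indices keep $r=2^J$ consecutive ones, with $J\ge0$ maximal. Then

$$r\le\lceil N/4\rceil,\qquad J\le\log N,\qquad \frac{\ell\,w(a)}r\le\frac{16\pi}N. \tag{7}$$

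Split the $r$ indices dyadically into blocks of consecutive indices, those of level $j$ having size $2^j$. Let $\delta_I$ be the difference between the extreme frequencies of a block $I$. On each level, $\sum_I\delta_I\le\ell$.

*Step 2: merging the modes.* For nonzero reals $\beta_l$ define

$$W_I=\sum_{l\in I}\beta_l^2,\qquad y_I=\frac1{W_I}\sum_{l\in I}\beta_lu_l .$$

We choose the $\beta_l$ so that, for every ordered pair of sibling blocks $I,\tilde I$,

$$\text{the vector with entries }\ y_I(i)\big(y_{\tilde I}(i)-y_I(i)\big)\ \text{ is }\tfrac3{16}\text{-balanced}. \tag{8}$$

Start with $\beta_l=1$ and work upward. Dividing all coefficients in $\tilde I$ by $t\ne0$ multiplies the vectors of $\tilde I$ and of its sub-blocks by $t$. This preserves (8) on the lower levels.

By Assumption 3.1(b), each of $y_I$ and $y_{\tilde I}$ has at most $r/2-1$ zero entries. So both are nonzero at more than $3N/4$ agents. Choose the sign of $t$ so that the ratio $y_{\tilde I}(i)/y_I(i)$ is positive at half of these agents or more. Choose $|t|$ so that one is a median of the positive ratios. Each of $(0,1]$ and $[1,\infty)$ then contains at least $3N/16$ ratios. This gives (8) in both orders.

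*Step 3: choosing a mode.* For a retained index $k$, let $\{k\}=I_0\subset\dots\subset I_J$ be the blocks containing it. Put

$$v_j=\beta_ky_{I_j},\qquad z_j=v_{j+1}-v_j .$$

Then $v_0=u_k$. The vector $y_{I_{j+1}}$ is a strict convex combination of $y_{I_j}$ and the vector of its sibling. By (8), the entrywise product of $v_j$ and $z_j$ is therefore $\frac3{16}$-balanced.

Orthonormality gives $\|v_j\|^2=\beta_k^2/W_{I_j}$ and $\|z_j\|^2=\|v_j\|^2-\|v_{j+1}\|^2$. As $k$ runs over a block of level $j$, the numbers $\|v_j\|^2$ sum to one. So the average over all $r$ indices of $\sum_{j<J}\delta_{I_{j+1}}\|z_j\|^2$ is at most $2J\ell/r$, and the average of $\|v_J\|^2$ is $1/r$. By Markov's inequality we can fix $k$ with

$$\sum_{j<J}\delta_{I_{j+1}}\|z_j\|^2\le\frac{6J\ell}r,\qquad \|v_J\|^2\le\frac3r. \tag{9}$$

*Step 4: the two cases.* Call level $j$ *good* if $v_j(i)/u_k(i)\ge\frac12$ for at least $15N/16$ agents. Level zero is good.

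Suppose that level $J$ is good. By (9), $v_J(i)^2\le48/(rN)$ for at least $15N/16$ agents. Thus $u_k(i)^2\le192/(rN)$ for at least $7N/8$ agents. Since $\min\{1,\omega_k\}\le2\ell$, Proposition 4.2 and (7) give $\gamma\le C\mu\ell w(a)/r\le C\mu/N$.

Otherwise, let $j_*\ge1$ be the first level that is not good. For $j<j_*$ put $\Delta_{j,i}=z_j(i)/u_k(i)$. Wherever $v_j(i)/u_k(i)>0$, this ratio has the sign of $v_j(i)z_j(i)$. Hence $(\Delta_{j,i})_i$ is $\frac18$-balanced.

The vector $z_j$ is a combination of the modes in $I_{j+1}$, whose frequencies are below $2\omega_k$. Proposition 4.3 therefore applies to $z_j$ with $\delta=\delta_{I_{j+1}}$.

Because level $j_*$ is not good, $\sum_{j<j_*}|\Delta_{j,i}|>\frac12$ for more than $N/16$ agents. For these agents, the Cauchy–Schwarz inequality gives $\sum_{j<j_*}\min\{\Delta_{j,i}^2,1\}\ge1/(4J)$. Summing Proposition 4.3 over $j<j_*$ and using (9), we obtain

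$$\frac1{64J}\le512\mu J+\frac{C\mu J\,\ell w(a)}{r\gamma}.$$

The first term on the right is at most $1/(128J)$. Thus $\gamma\le C\mu J^2\ell w(a)/r$, and (7) concludes the proof. ∎

*Proof of Theorem 2.1(a):* Section III and Propositions 5.1 and 5.2 show that, for each pair $(L,\alpha)$, some $H\in\mathcal H$ satisfies (2). It remains to make $H$ independent of the pair.

Let $T_0$ be half the right-hand side of (2). Since $T\ge1$, we may assume $T_0>1$. Put $\rho_0=\sqrt{1-1/T_0}$. Let $\mathcal K$ be the set of pairs, with $L$ square and admissible, for which the scalar problem $H=I$ has $\rho\le\rho_0$.

On $\mathcal K$ we have $|1-\alpha|\le\rho_0$. For $k\ge2$ we also have $\alpha^2\omega_k^2=(1-z_+)(1-z_-)$, where $z_\pm$ are eigenvalues of the iteration. So $1-\rho_0\le\alpha\omega_k\le2$. Hence $\mathcal K$ is compact.

Each pair in $\mathcal K$ has a neighborhood on which some fixed $H\in\mathcal H$ gives $\rho>\rho_0$. Take a finite subcover. Form the direct sum, agent by agent, of the corresponding problems and of $H=I$. The sum belongs to $\mathcal H$, and its spectral radius is the largest of those of its summands. It therefore has $T>T_0$ for every pair. ∎

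*Remark 5.1:* For equal weights on the complete graph with $N\ge3$, all positive frequencies coincide, and the modes can be chosen to satisfy Assumption 3.1(b). Inequality (6) with $g=0$ shows that Assumption 3.1(a) must fail. So these weights have worst-case time at least $\kappa_l/24$ for every step-size, however large $\kappa_l$ is.

## VI. WEIGHTS THAT NEARLY ATTAIN THE BOUND

Equal weights do achieve order $\kappa_l$. Bounds of this type are known [3]; we include a short proof for completeness.

**Proposition 6.1:** If $m>0$, $L=\sqrt{m/2}\,(I-\mathbb 1\mathbb 1'/N)$ and $\alpha=1$, then $T\le2\kappa_l$ on $\mathcal H$.

*Proof:* Let $\mathbf P=(I-\mathbb 1\mathbb 1'/N)\otimes I$. Since $H\succ0$, an eigenvalue $s$ of $\Phi(H)$ is nonzero. The primal part $\mathbf x\ne0$ of its eigenvector satisfies $(s^2I+sH+\frac m2\mathbf P)\mathbf x=0$. Hence $s^2+hs+q=0$ for some $h\in[m,1]$ and $q\in[0,m/2]$.

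If $s$ is not real, then $|1+s|^2=1-h+q\le1-m/2$.

Otherwise $s=-\sigma$ with $0<\sigma\le1$. Suppose $\sigma<m/2$. Then $\mathbf y=\mathbf P\mathbf x$ is nonzero and satisfies $\mathbf y=\frac m{2\sigma}\mathbf P(H-\sigma I)^{-1}\mathbf y$. This is impossible, because $(H-\sigma I)^{-1}\succeq I$. So $|1+s|^2\le1-m/2$ in this case too. ∎

The other term requires separated frequencies, and modes that are present at every agent. The next proof is a quantitative Hautus-type argument, as used in observability theory [11].

**Proposition 6.2:** Suppose that $\omega_{k+1}-\omega_k\ge4$ for all $k<N$, and that $u_k(i)^2\ge b/N>0$ for all $k,i$. For $\alpha=b\mu/(6(1+\omega_N)^2)$ and all $H\in\mathcal H$,

$$T\le36(1+\omega_N)^2/(b\mu)^2.$$

*Proof:* Write $\Phi(H)=S-\hat H$, with $\hat H=\mathrm{diag}(H,0)$ and $S$ skew-symmetric. Let $\xi$ be a unit eigenvector with eigenvalue $s=-\sigma+\iota\tau$. Then $\sigma=\xi^*\hat H\xi\in[0,1]$, and

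$$\|(S-\iota\tau I)\xi\|^2=\|(\hat H-\sigma I)\xi\|^2\le\sigma .$$

The distinct eigenvalues $0,\pm\iota\omega_k$ of $S$ are at least $4$ apart. Let $\xi_0$ be the projection of $\xi$ on the eigenspace of an eigenvalue nearest to $\iota\tau$. Then $\|\xi-\xi_0\|^2\le\sigma/4$, so $\|\xi_0\|^2\ge3/4$.

The primal part of $\xi_0$ has the form $u_k\otimes a$, with $\|a\|^2\ge\|\xi_0\|^2/2$. Therefore

$$\frac{3b\mu}8\le\sum_iu_k(i)^2a^*H_ia=\|\hat H^{1/2}\xi_0\|^2\le\Big(\sqrt\sigma+\frac{\sqrt\sigma}2\Big)^2.$$

This gives $\sigma\ge b\mu/6$. The claim follows from $|1+\alpha s|^2\le1-2\alpha\sigma+\alpha^2(1+\omega_N)^2$. ∎

Consider the hypercube with $\nu=2^d$ vertices. Give weight $2^{t-1}$ to the edges in direction $t=0,\dots,d-1$, and let $Q$ be the Laplacian. Its diagonal entries equal $(\nu-1)/2$. Its eigenvalues are $j=0,1,\dots,\nu-1$, and its eigenvectors $h_j$ are the Walsh vectors, with entries $\pm\nu^{-1/2}$. For $N=\nu$, Proposition 6.2 applies to $L=4Q$ with $b=1$ and gives $T\le576N^2\kappa_g^2$.

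For general $N$ we mix Walsh vectors with localized vectors, in the spirit of the flat orthogonal matrices of Jaming and Matolcsi [12]. Here the basis must also diagonalize a Laplacian with positive weights.

**Proposition 6.3:** For every $N\ge2$, the complete graph has positive symmetric weights satisfying the hypotheses of Proposition 6.2 with $b\ge c$ and $\omega_N\le CN$.

*Proof:* It suffices to find a symmetric matrix $B$ with $B\mathbb 1=0$ such that:

- its eigenvalues are distinct integers in $[0,4N]$;
- all entries of its unit eigenvectors have modulus at least $c/\sqrt N$;
- its off-diagonal entries are less than an absolute constant $C_1\ge1$.

We then take $L=4[B+C_1(NI-\mathbb 1\mathbb 1')]$. For $N$ below any fixed bound, use $B=\sum_k(k-1)u_ku_k'$ with a basis satisfying Assumption 3.1(b). So let $N$ be large.

*Groups.* Choose a power of two $\nu$ with $10\le N/\nu<20$. Split the agents into groups $G_x$, indexed by the vertices of the hypercube, whose sizes differ by at most one. Let the columns of $E$ be the normalized indicator vectors of the groups. Let $\Pi_x$ be the projection on the zero-sum vectors supported on $G_x$. Take a two-to-one map $x\mapsto j(x)\in\{\nu/2,\dots,\nu-1\}$, and put

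$$A_0=EQE'+\sum_xj(x)\Pi_x .$$

Entries between different groups are nonpositive. Off-diagonal entries inside $G_x$ equal $(\frac{\nu-1}2-j(x))/|G_x|<0$.

*Eigenvectors.* Put $q_j=Eh_j$. Its entries satisfy $0.95\le\sqrt N|q_j(i)|\le1.05$. The eigenspace of $A_0$ for the eigenvalue $j$ is spanned by $q_j$ and, if $j\ge\nu/2$, by the zero-sum spaces of two groups. Its dimension $D$ is at most $39$.

If $D=1$, keep $q_j$. Otherwise choose an orthonormal basis of vectors $u=q_j/\sqrt D+v$, where $v$ runs over the vertices of a centered regular simplex in the sum of the two zero-sum spaces. After a generic rotation of the simplex, no $v$ vanishes at any agent of the two groups. Only finitely many group sizes occur, so these entries can be taken of modulus at least an absolute constant.

Let $A_1$ have the eigenvalues $0,\dots,D-1$ on the chosen basis of each eigenspace, and set $A=40A_0+A_1$. Its eigenvalues are distinct integers in $[0,4N]$, and $Aq_0=0$. Its off-diagonal entries are at most $38$, and its absolute row sums are $O(N)$.

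*The null vector.* Put $\bar e=\mathbb 1/\sqrt N$, $g=q_0+\bar e$ and $\Gamma=I-2gg'/\|g\|^2$. The reflection $\Gamma$ maps $q_0$ to $-\bar e$, so $B=\Gamma A\Gamma$ satisfies $B\mathbb 1=0$.

We have $\|q_0-\bar e\|\le0.05$, $\|g\|^2\ge3.9$ and $|g(i)|\le2.05/\sqrt N$. Each basis vector $u\ne q_0$ satisfies $|u'g|\le0.05/\sqrt D$. Hence $\Gamma$ changes each of its entries by at most $0.06/\sqrt{DN}$. For large $N$, all entries of $\Gamma u$ therefore have modulus at least $0.89/\sqrt{39N}$.

Finally, the entries of $Ag$ are $O(\sqrt N)$ and $g'Ag=O(N)$. So every entry of $B-A$ is $O(1)$, and $B$ has the three required properties. ∎

Theorem 2.1(b) follows by using the better of the two designs in Propositions 6.1 and 6.3.

## VII. CONCLUSIONS

For convex quadratic costs with $\kappa_g\ge5$, we showed that the best worst-case convergence time of the Matei–Baras algorithm is $\min\{\kappa_l,N^2\kappa_g^2\}$, up to a factor of order $\min\{\kappa_g^2,\log^4N\}$. The bounds agree up to constants when $\kappa_g$ is bounded, when $N$ is bounded, or when $\kappa_l\le N^2$. In particular, no choice of network gives a guarantee independent of both $\kappa_l$ and $N$, whereas gradient descent on the complete graph has time $O(\kappa_g)$.

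We do not know whether the logarithmic gap can be closed. The lower bound concerns iteration (1) with constant weights and a common primal step-size. It does not cover time-varying parameters, or the alternating variant in which the multipliers use the updated estimates.
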